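# IS THE DOUBLING OF VARIABLES NECESSARY IN SPARSE RECONSTRUCTION? A THRESHOLD AT √n GAUSSIAN MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Projected conjugate gradient methods for compressed sensing begin with the substitution $x=u-v$. It turns the $l_1$ regularized least squares problem with an $m\times n$ matrix into a quadratic program with $2n$ sign constraints. This paper asks whether so many are needed. For a Gaussian matrix, the answer changes at $m=\sqrt n$, up to logarithmic factors. If $m=o(\sqrt n/\log^2n)$, we give an explicit program with $n+o(n)$ nonnegative variables and $o(n)$ equations. With high probability it has the same solutions as the original problem, for all data and all regularization parameters. Its constraints do not depend on the entries of the matrix. If $m\ge C\sqrt n\log n$, then with high probability every convex quadratic program that represents the optimal value as a function of the data has at least $2n$ inequalities. A complementary bound shows that the leading term $n$ cannot be lowered when $m/\log^3n\to\infty$.

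**Key words:** *sparse reconstruction, $l_1$-norm regularized least squares, compressed sensing, variable splitting, extension complexity*

**Mathematics Subject Classification:** *52B05, 90C20, 90C33, 94A12*

## 1 Introduction

A sparse signal in $R^n$ is usually estimated from measurements $b\in R^m$, taken with a matrix $A\in R^{m\times n}$, by solving the basis pursuit problem [2]
$$\min_x\|x\|_1\quad\text{s.t. } Ax=b,\tag{1.1}$$
or, for noisy data and a parameter $\mu>0$, the problem
$$\varphi_\mu(b)=\min_x\ \tfrac12\|b-Ax\|^2+\mu\|x\|_1 .\tag{1.2}$$
Figueiredo, Nowak and Wright [4] solve (1.2) through the program
$$\min_{u,v}\ \tfrac12\|b-A(u-v)\|^2+\mu\mathbf 1^T(u+v)\quad\text{s.t. } u\ge0,\ v\ge0.\tag{1.3}$$
Xiao, Wang and Hu [15] express its optimality conditions as $\min\{z,Hz+c\}=0$ with $z=(u,v)$. The projected conjugate gradient method of Yu, Yan and Zhou [17] is applied to these $2n$ equations. Economy of storage is a main argument for that method, and yet its first step doubles the number of unknowns. It is natural to ask whether some other quadratic program avoids the doubling.

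To make this precise, a *quadratic model of size $r$* will mean a convex quadratic function $\Phi(z,b)$, together with a polyhedron $\Pi$ given by $r$ linear inequalities and any number of linear equations, such that
$$\varphi_\mu(b)=\inf\{\Phi(z,b):(z,b)\in\Pi\}\quad\text{for all } b\in R^m.\tag{1.4}$$
The dimension of $z$ is unrestricted, and $\Phi,\Pi$ may depend on $A$ and $\mu$ in any way. Thus $r$ counts the "min" equations in the optimality system. Let $r(A)$ be the least possible size. Since $\varphi_\mu(b)=\mu^2\varphi_1(b/\mu)$, it depends neither on $\mu$ nor on the scaling of $A$. By (1.3), $r(A)\le2n$.

The closest earlier work concerns extended formulations of polytopes, whose theory goes back to Yannakakis [16]. Fiorini, Kaibel, Pashkovich and Theis [5] proved that every extended formulation of the $n$-cube has at least $2n$ inequalities. Hence the $l_1$ norm itself has no shorter description than the one in (1.3). They also obtained quadratic lower bounds for neighborly polytopes. For polytopes with few vertices on each facet they found small rectangle coverings, but such coverings do not provide formulations. Padrol [13] gave lower bounds for generic polytopes.

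Savings are known in fixed dimension. They were found by Shitov [14] for polygons and by Kwan, Sauermann and Zhao [10] for random polytopes. On the other hand, certain polytopes with $n$ vertices in dimension $n^{o(1)}$ need $n^{1-o(1)}$ inequalities [1, 10]. We know of no earlier formulation that improves on $2n$ for Gaussian matrices with, for example, $m=n^{1/3}$ rows.

Our main result is such a formulation. It is built in two steps: (1) a whole block of coordinates shares one negative part and is charged a reduced penalty; (2) a small number of constraints on pools of blocks force the full penalty to be paid at every solution. For Gaussian $A$ and $m=o(\sqrt n/\log^2n)$, this gives $r(A)\le(1+o(1))n$ with high probability. We then show that $r(A)=2n$ for every matrix with which (1.1) recovers all $\lceil2\sqrt n\rceil$-sparse vectors, so the exponent $1/2$ is sharp.

Section 2 describes the new program and proves its exactness. Section 3 contains the lower bounds and the threshold theorem, and Section 4 concludes. Throughout, $\|\cdot\|$ is the Euclidean norm, $a_1,\dots,a_n$ are the columns of $A$, $L=\log n$, and $C$ denotes absolute constants. A *Gaussian* matrix has independent $\mathcal N(0,1)$ entries. In statements about Gaussian matrices, $n$ is assumed to exceed an absolute constant.

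## 2 Proposed Reformulation and Its Exactness

We start by recalling the pooling design of Kautz and Singleton [9]. Let $q$ be a prime and let $J$ be a set with at most $q^3$ elements. Assign to the elements $\beta\in J$ distinct polynomials $P_\beta$ of degree at most two over $\mathbb F_q$. The *$q$-design on $J$* is the indexed family of $q^2$ *pools*
$$\{\beta\in J:P_\beta(s)=t\},\qquad s,t\in\mathbb F_q .$$
Each element lies in exactly $q$ pools, and two distinct elements share at most two pools.

Let $1\le m\le\sqrt n/L^2$ with $n$ large, and set
$$p=\Big\lfloor\min\Big\{\frac1{100}\sqrt{\frac L{\log L}},\ \frac{\sqrt n}{mL^2}\Big\}\Big\rfloor,\quad \delta=\frac1{8p},\quad\eta=\frac1L,\quad k=\lceil L\rceil,\quad T=2000\,mL.\tag{2.1}$$
Then $p\ge1$ and $\eta\le\delta\le1/8$. Let $q_0$ and $q_1$ be the smallest primes with
$$q_0\ge\max\{n^{1/3},\,8T/\eta\},\qquad q_1\ge4k/\delta.\tag{2.2}$$
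By Bertrand's postulate, each is at most twice its lower bound.

Put $N=\lceil n/p\rceil$ and append zero columns to $A$ until it has $Np$ columns. The added coordinates vanish in every solution of (1.1) or (1.2). Write a vector $x\in R^{Np}$ as $N$ *blocks* $x_\beta\in R^p$. Divide the blocks into $\lceil N/q_1^3\rceil$ *groups* of at most $q_1^3$ blocks each. The family $\mathcal R$ of pools consists of the $q_0$-design on the set of all blocks, together with a $q_1$-design on each group.

**Pooled Splitting Model (PSM) for (1.2)**

**Variables:** For each block $\beta$, take a vector $u_\beta\in R^p_+$ and a single number $v_\beta\ge0$.

**Signal and charges:** Define
$$x_\beta=u_\beta-v_\beta\mathbf 1,\qquad\pi_\beta=\frac1{2p}\big(\mathbf 1^Tu_\beta+p\,v_\beta\big).\tag{2.3}$$

**Program:** Solve
$$\min\ \tfrac12\|b-Ax\|^2+\mu\sum_\beta\pi_\beta\quad\text{s.t.}\quad\Big\|\sum_{\beta\in R}x_\beta\Big\|_1\le\sum_{\beta\in R}\pi_\beta\quad(R\in\mathcal R).\tag{2.4}$$

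**Standard form:** Introduce $f_R^+,f_R^-\in R^p_+$ and replace the constraint of the pool $R$ by the $p+1$ equations
$$\sum_{\beta\in R}x_\beta=f_R^+-f_R^-,\qquad\sum_{\beta\in R}\pi_\beta=\mathbf 1^T(f_R^++f_R^-).$$

The quantities $x_\beta$ and $\pi_\beta$ are abbreviations, not additional variables. Our first lemma says that PSM can always match the $l_1$ penalty.

**Lemma 2.1.** *Every $x\in R^{Np}$ is the signal of a feasible point of PSM with $\pi_\beta=\|x_\beta\|_1$ for all $\beta$. Moreover, every feasible point satisfies $\|x_\beta\|_1\le2p\,\pi_\beta$.*

*Proof.* Take $v_\beta=\|x_\beta\|_1-\mathbf 1^Tx_\beta/(2p)$ and $u_\beta=x_\beta+v_\beta\mathbf 1$. The number $v_\beta$ and each entry of $u_\beta$ equal $\|x_\beta\|_1$ plus a linear form in $x_\beta$ with coefficients in $[-1,1]$. Hence they are nonnegative. Substitution in (2.3) gives $\pi_\beta=\|x_\beta\|_1$, and the pool constraints follow from the triangle inequality. The second assertion is the triangle inequality applied to (2.3). □

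The reverse comparison requires a dual certificate. The next lemma lets the pools carry prescribed vectors on a few blocks while hardly disturbing the others. Sharing variables between separate parts of a polytope, and absorbing the resulting errors in the available slack, is an idea used in fixed dimension in [10, 14]. Let
$$\mathcal C=\{(t,w)\in R\times R^p:\|w\|_\infty\le t\}.$$

**Lemma 2.2.** *Consider a $q$-design on $J$. Let $S\subseteq J$ and $0<\varepsilon\le1$ satisfy $q\ge4|S|/\varepsilon$. For each $\alpha\in S$, let $\zeta_\alpha\in\mathcal C$ have first coordinate at most $1$. Then one can assign vectors $\omega_R\in\mathcal C$ to the pools so that $\sum_{R\ni\beta}\omega_R$ equals $\zeta_\beta$ for $\beta\in S$, and has first coordinate at most $\varepsilon$ for $\beta\in J\setminus S$.*

*Proof.* Each $\alpha\in S$ lies in at least $q-2(|S|-1)\ge q/2$ pools that contain no other element of $S$. Divide $\zeta_\alpha$ equally among these pools, and assign zero to all pools not used in this way. This gives the required sums on $S$. An element $\beta\notin S$ shares at most two pools with each $\alpha\in S$. The first coordinate of its sum is therefore at most $2|S|\cdot2/q\le\varepsilon$. □

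Let $y\in[-1,1]^{Np}$. Call a block *large* if $\|y_\beta\|_\infty\ge\delta$, and *critical* if $\|y_\beta\|_\infty\ge1-\eta$. Critical blocks are large. Call a group *crowded* if it contains more than $k$ large blocks. Let $S(y)$ consist of all critical blocks and all large blocks of crowded groups. We say that $y$ is *admissible* if $|S(y)|\le T$.

Being large and being critical are closed conditions, so $S(y')\subseteq S(y)$ for all $y'$ near $y$. The admissible vectors therefore form a relatively open subset of the cube. We now show that each of them bounds the total charge from below.

**Lemma 2.3.** *If $y$ is admissible, then $x^Ty\le\sum_\beta\pi_\beta$ at every feasible point of PSM.*

*Proof.* We shall find vectors $(t_R,w_R)\in\mathcal C$, $R\in\mathcal R$, whose remainders
$$(\tau_\beta,e_\beta)=(1,y_\beta)-\sum_{R\ni\beta}(t_R,w_R)$$
satisfy
$$\|e_\beta\|_\infty\le\frac{\tau_\beta}{2p}\quad\text{for all }\beta.\tag{2.5}$$

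First apply Lemma 2.2 to the $q_0$-design, with $S=S(y)$, $\zeta_\alpha=(1,y_\alpha)$ and $\varepsilon=\eta/2$. This is permitted by (2.2). Afterwards the remainder is zero on $S(y)$. Any other block is not critical, so its remainder $(\tau,e)$ satisfies
$$1-\eta/2\le\tau\le1,\qquad\|e\|_\infty\le\|y_\beta\|_\infty+\eta/2\le1-\eta/2 .$$
All remainders thus lie in $\mathcal C$ and have first coordinate at most $1$.

Next consider a group that is not crowded. Apply Lemma 2.2 to its $q_1$-design with $\varepsilon=\delta$. Take for $S$ all large blocks of the group, of which there are at most $k$, and for $\zeta_\alpha$ their current remainders. In a crowded group, assign zero to all pools of the $q_1$-design.

Every large block now has remainder zero. For any other block,
$$\tau_\beta\ge1-\frac\eta2-\delta\ge\frac{13}{16},\qquad\|e_\beta\|_\infty\le\delta+\frac\eta2+\delta\le\frac5{16p}.$$
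This proves (2.5). Lemma 2.1 and the pool constraints then yield
$$x^Ty=\sum_\beta x_\beta^Te_\beta+\sum_R\Big(\sum_{\beta\in R}x_\beta\Big)^Tw_R\le\sum_\beta\tau_\beta\pi_\beta+\sum_Rt_R\sum_{\beta\in R}\pi_\beta=\sum_\beta\pi_\beta .\qquad\square$$

This leads to a deterministic criterion for exactness.

**Lemma 2.4.** *Suppose that every $y$ in the row space of $A$ with $\|y\|_\infty\le1$ is admissible. Then, for all $b$ and all $\mu>0$, the optimal value of PSM is $\varphi_\mu(b)$, and the signals of its optimal points are exactly the solutions of (1.2). The same holds for any feasible problem (1.1), if in PSM one minimizes $\sum_\beta\pi_\beta$ under the additional constraint $Ax=b$.*

*Proof.* Let $x^*$ solve (1.2), and put $y=A^T(b-Ax^*)/\mu$. Optimality gives $\|y\|_\infty\le1$ and $y^Tx^*=\|x^*\|_1$. In particular, $y$ is admissible. Expanding the square shows that the objective of PSM equals
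$$\varphi_\mu(b)+\tfrac12\|A(x-x^*)\|^2+\mu\Big(\sum_\beta\pi_\beta-x^Ty\Big).$$
By Lemma 2.3 this is at least $\varphi_\mu(b)$. By Lemma 2.1, every solution of (1.2) attains that value.

Conversely, an optimal point of PSM has $\sum_\beta\pi_\beta=x^Ty$. All points $y'$ of the cube near $y$ are admissible, so they satisfy $x^Ty'\le x^Ty$. A local maximum of a linear function on the cube is global. Hence $\sum_\beta\pi_\beta=x^Ty=\|x\|_1$, and $x$ solves (1.2).

For (1.1), take $y=A^Tg$, where $g$ solves the dual linear program. Then $x^Ty=b^Tg$ is the optimal value of (1.1) whenever $Ax=b$, and the same argument applies. □

It remains to verify the criterion for Gaussian matrices.

**Lemma 2.5.** *If $A$ is Gaussian and $m\le\sqrt n/L^2$, then the hypothesis of Lemma 2.4 holds with probability at least $1-n^{-2}$.*

*Proof.* Let $\Psi(t)=P(|\xi|\ge t)$ for $\xi\sim\mathcal N(0,1)$. We use the standard bounds $\Psi(t)\le e^{-t^2/2}$ and $-\Psi'(t)/\Psi(t)\le t+1$ for $t\ge0$.

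Define $\theta$ by $\Psi(\theta)=6mL/n$. The first bound gives $\theta^2\le2L$. Since $\Psi(\sqrt{L/2})=n^{-1/4+o(1)}$, we also have $\theta^2\ge L/2$. Put $\theta_1=(1-2\eta)\theta$ and $\theta_2=\delta\theta/2$. By (2.1),
$$\Psi(\theta_1)\le e^{2\eta\theta(\theta+1)}\Psi(\theta)\le\frac{6e^5mL}n,\qquad\Psi(\theta_2)\le e^{-L/(1024p^2)}\le L^{-9}.\tag{2.6}$$

Fix a unit vector $g\in R^m$. The numbers $a_i^Tg$, $i\le n$, are independent standard normal variables. Let $U$ count the indices with $|a_i^Tg|\ge\theta_1$. For each group $\Gamma$, let $V_\Gamma$ count its coordinates with $|a_i^Tg|\ge\theta_2$, and put
$$V=\sum_\Gamma V_\Gamma\,1_{\{V_\Gamma>k\}}.$$
We claim that each of the three conditions
$$\|A^Tg\|_\infty\ge\theta,\qquad U\le1806\,mL,\qquad V\le7mL\tag{2.7}$$
fails with probability at most $e^{-6mL}$.

For the first condition, the failure probability is $(1-\Psi(\theta))^n\le e^{-6mL}$. For the second, (2.6) gives $Ee^U\le\exp(2n\Psi(\theta_1))\le e^{1800mL}$, and Markov's inequality applies.

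For the third, a group has at most $pq_1^3\le L^6$ coordinates. Thus $P(V_\Gamma=j)\le(L^6\Psi(\theta_2))^j\le e^{-2j}$, and
$$E\exp\big(V_\Gamma1_{\{V_\Gamma>k\}}\big)\le1+\sum_{j>k}e^{-j}\le1+\frac1n .$$
There are at most $n$ groups, and they are independent. Hence $Ee^V\le e$, and Markov's inequality proves the claim.

Take an $n^{-2}$-net of the unit sphere with at most $(3n^2)^m\le e^{3mL}$ points. By Gaussian concentration, $P(\|a_i\|>n)\le e^{-(n-\sqrt m)^2/2}$. With probability at least $1-n^{-2}$, therefore, (2.7) holds at every point of the net and all columns have norm at most $n$. Assume this event.

Let $y=sA^Tg'$ with $\|g'\|=1$, $s\ge0$ and $\|y\|_\infty\le1$. Choose a net point $g$ within $n^{-2}$ of $g'$. Then $|a_i^T(g-g')|\le1/n$ for all $i$, and so $s\le(\theta-1/n)^{-1}$. It follows that, for $0<t\le1$,
$$|y_i|\ge t\quad\Longrightarrow\quad|a_i^Tg|\ge t\theta-2/n .$$
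The right-hand bound is at least $\theta_1$ for $t=1-\eta$, and at least $\theta_2$ for $t=\delta$. Thus $y$ has at most $U$ critical blocks, and its crowded groups contain at most $V$ large blocks. Consequently $|S(y)|\le U+V\le T$. □

We can now state the main theorem.

**Theorem 2.6.** *Let $n$ be large, let $1\le m\le\sqrt n/\log^2n$, and put*
$$\epsilon=\sqrt{\frac{\log\log n}{\log n}}+\frac{m\log^2n}{\sqrt n}.$$
*In standard form, PSM has at most $(1+C\epsilon)n$ variables, all nonnegative, at most $C\epsilon n$ equations, and no other constraints. These constraints depend only on $m$ and $n$.*

*If $A$ is Gaussian, then with probability at least $1-n^{-2}$ the conclusions of Lemma 2.4 hold simultaneously for all $b$ and all $\mu>0$. In particular, $r(A)\le(1+C\epsilon)n$.*

*Proof.* Exactness follows from Lemmas 2.4 and 2.5. There are $(p+1)N+2p|\mathcal R|$ variables and $(p+1)|\mathcal R|$ equations, where
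$$|\mathcal R|=q_0^2+\lceil N/q_1^3\rceil q_1^2\le q_0^2+N/q_1+q_1^2 .$$
By (2.1) and (2.2),
$$(p+1)N\le n+Cn/p,\qquad p|\mathcal R|\le C\big(n/p+pm^2L^4\big).$$
The choice of $p$ makes both $n/p$ and $pm^2L^4$ at most $C\epsilon n$. □

Up to an additive constant, PSM has the form $\min\{\frac12z^THz+c^Tz:\ Ez=0,\ z\ge0\}$ with $H$ positive semidefinite. Its optimality conditions are
$$\min\{z,\ Hz+c+E^T\lambda\}=0,\qquad Ez=0.$$
For $m=o(\sqrt n/\log^2n)$, this is a system of $n+o(n)$ equations in as many unknowns, multipliers included. It takes the place of the $2n$ equations of [15, 17].

## 3 Lower Bound Results

In this section we consider arbitrary quadratic models and take $\mu=1$. Write $a_{-i}=-a_i$, $I=\{\pm1,\dots,\pm n\}$ and
$$K=\{g\in R^m:\|A^Tg\|_\infty\le1\}.$$
The first lemma shows that a quadratic objective does not escape the factorization argument of Yannakakis [16].

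**Lemma 3.1.** *Suppose that a quadratic model of size $r$ exists. Then there are a Borel map $h:K\to R^r_+$, vectors $f_i\in R^r_+$ and numbers $\gamma_i\ge0$ such that*
$$1-a_i^Tg=\gamma_i+f_i^Th(g)\qquad(g\in K,\ i\in I).\tag{3.1}$$

*Proof.* Write $w=(z,b)$ and $\Pi=\{w:Mw\ge d,\ Ew=e\}$. By (1.4),
$$\inf_{w\in\Pi}\big(\Phi(w)-g^Tb\big)=-\tfrac12\|g\|^2+\inf_x\big(\|x\|_1-g^TAx\big).$$
This is finite exactly when $g\in K$.

A quadratic function that is bounded below on a nonempty polyhedron attains its infimum there [7]. For $g\in K$, the Karush–Kuhn–Tucker conditions therefore provide $w,h,\lambda$ with
$$\nabla\Phi(w)-(0,g)=M^Th+E^T\lambda,\qquad h\ge0.\tag{3.2}$$
Conversely, suppose that (3.2) holds at some $w$, feasible or not. The gradient inequality at $w$ then bounds $\Phi-g^Tb$ from below on $\Pi$, so $g\in K$.

Hence (3.2) defines a polyhedron in the variables $(g,w,h,\lambda)$ that projects onto $K$, and its only inequalities are $h\ge0$. The function $1-a_i^Tg$ is nonnegative on this polyhedron. By the affine Farkas lemma, it equals $\gamma_i+f_i^Th$ there, with $\gamma_i\ge0$ and $f_i\ge0$. Finally, let $h(g)$ be the vector of least norm among those that occur with $g$. This choice is piecewise affine in $g$. □

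The proof produces an extended formulation of $K$ with $r$ inequalities. Conversely, linear programming duality turns any such formulation into a model of size $r$. When $A$ has rank $m$, it follows that $r(A)$ is the extension complexity of $K$, and so of its polar $\operatorname{conv}\{\pm a_i\}$.

The next lemma is a signed version of the counting argument for neighborly polytopes in [5]. Call $X\subseteq I$ *consistent* if it contains no pair $\{j,-j\}$.

**Lemma 3.2.** *Let $s\ge0$ be an integer, and let $S_i$, $i\in I$, be subsets of an $r$-element set. Suppose that*
$$S_i\not\subseteq\bigcup_{j\in X}S_j\quad\text{whenever } X\text{ is consistent},\ |X|\le s,\ i\notin X.\tag{3.3}$$
*Then $r\ge\min\{2n,(s+1)(s+2)/2\}$.*

*Proof.* We use induction on $s$. The case $n=0$ is trivial. For $s=0$, condition (3.3) says that the sets are nonempty, which suffices. Let $s\ge1$.

Suppose first that $|S_i|\ge s+1$ for some $i$. Delete the indices $\pm i$ and all elements of $S_i$. The remaining sets satisfy (3.3) with $s-1$ in place of $s$, because $i$ may be added to any consistent set of remaining indices. Hence
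$$r\ge s+1+\min\{2n-2,\ s(s+1)/2\},$$
which gives the claim.

Suppose now that $|S_i|\le s$ for all $i$. Let $d_\ell$ be the number of indices $j$ with $\ell\in S_j$, and fix $i$. Form a random consistent set $Y$ by taking $-i$ and, independently, one uniformly chosen member of every other pair $\{j,-j\}$. An element $\ell\in S_i$ lies outside $\bigcup_{j\in Y}S_j$ with probability either $0$ or $2^{1-d_\ell}$.

Some element of $S_i$ always lies outside this union. Otherwise at most $s$ of the sets $S_j$, $j\in Y$, would cover $S_i$, contrary to (3.3). Therefore
$$1\le\sum_{\ell\in S_i}2^{1-d_\ell}\le\sum_{\ell\in S_i}\frac1{d_\ell}.$$
Summing over $i\in I$ gives $2n\le r$. □

**Theorem 3.3.** *Let $A$ be any matrix and let $s\ge1$ be an integer. Suppose that every $\bar x$ with at most $s$ nonzero entries is the unique solution of (1.1) for $b=A\bar x$. Then*
$$r(A)\ge\min\{2n,\ (s+1)(s+2)/2\}.$$
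*In particular, $r(A)=2n$ if $s\ge2\sqrt n$.*

*Proof.* Let $X$ be consistent with $|X|\le s$, and let $\bar x$ have signed support $X$. Written in the variables $u,v\ge0$, problem (1.1) is a linear program with a unique solution. Strict complementarity gives $g\in K$ such that $a_j^Tg=1$ exactly for $j\in X$.

Taking singletons for $X$ shows that all $\gamma_i$ in (3.1) vanish. Put $S_i=\operatorname{supp}f_i$. For general $X$, the vector $h(g)$ vanishes on $\bigcup_{j\in X}S_j$, whereas $f_i^Th(g)>0$ for $i\notin X$. Thus (3.3) holds, and Lemma 3.2 applies. □

To complete the picture, we check that Theorem 2.6 has the correct leading term. Gaussian averaging of slack factorizations appears in Fawzi [3], and counting arguments for formulations of random polytopes appear in [12]. The separation of large and small coefficients used below is familiar from the study of such polytopes; see [8].

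**Lemma 3.4.** *Suppose that $\|a_i\|\le2$ for all $i$, and let $r=r(A)$ and $\Lambda=16\log(24n)$. Then there are vectors $\chi_1,\dots,\chi_r$ of norm at most $1$ and numbers $c_{\ell i}\ge0$ such that*
$$a_i=\sum_\ell c_{\ell i}\chi_\ell,\qquad\sum_\ell c_{\ell i}\le\Lambda\qquad(1\le i\le n).$$

*Proof.* Let $\xi$ be standard normal in $R^m$. Put $\theta=2\sqrt{2\log(24n)}$ and $\Omega=\{\xi\in\theta K\}$, so that $P(\Omega^c)\le1/12$. For a unit vector $\nu$, the Cauchy–Schwarz inequality gives $E[(\nu^T\xi)^21_{\Omega^c}]\le\sqrt{3/12}$. Hence all eigenvalues of $W=E[\xi\xi^T1_\Omega]$ are at least $1/2$.

Put $Y=\theta h(\xi/\theta)$ on $\Omega$ and $Y=0$ elsewhere. By (3.1), $0\le f_i^TY\le2\theta$. Coordinates of $Y$ that occur in no $f_i$ may be set to zero, and then $Y$ is bounded.

Write $E[Y_\ell\xi]=\rho_\ell\nu_\ell$ with $\rho_\ell\ge0$ and $\|\nu_\ell\|=1$. Evaluate (3.1) at $g=\xi/\theta$, multiply by $\theta\xi$, and integrate over the symmetric event $\Omega$. This gives $-Wa_i=\sum_\ell f_{i\ell}\rho_\ell\nu_\ell$. Since $r\le2n$,
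$$\sum_\ell f_{i\ell}\rho_\ell=E\sum_\ell f_{i\ell}Y_\ell\,\nu_\ell^T\xi\le2\theta\,E\max_\ell|\nu_\ell^T\xi|\le2\theta\sqrt{2\log(4n)}\le\frac\Lambda2 .$$
Take $\chi_\ell=-\frac12W^{-1}\nu_\ell$ and $c_{\ell i}=2f_{i\ell}\rho_\ell$. □

**Lemma 3.5.** *There is an absolute constant $C_0$ such that a Gaussian matrix satisfies $r(A)\ge(1-C_0m^{-1/3}\log n)\,n$ with probability at least $1-n^{-2}$.*

*Proof.* Put $\kappa=C_0m^{-1/3}L$, with $C_0$ large. We may assume $\kappa<1$, so that $m\ge C_0^3L^3$. Except with probability $ne^{-m/2}$, all columns of $A/\sqrt m$ have norm at most $2$. Set
$$d=\lceil\kappa n\rceil,\qquad D=md,\qquad s=\lceil64\Lambda^2/\kappa^2\rceil .$$

Let $\Delta=\{v\in R^n_+:\mathbf 1^Tv\le1\}$. Let $\mathcal G$ consist of the points of $\Delta$ whose entries are multiples of $1/s$, and let $\mathcal V=\Delta\cap[0,1/s]^n$. Rounding down shows that $\Delta\subseteq\mathcal G+\mathcal V$. Also $|\mathcal G|\le(n+1)^s$. For each $(n-d)$-tuple from $\mathcal G$, fix a matrix $B\in R^{n\times d}$ whose columns are orthonormal and orthogonal to the tuple. There are at most $(n+1)^{sn}$ such matrices.

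Suppose that the column bound holds and that $r(A)\le(1-\kappa)n$, so that $r(A)\le n-d$. Apply Lemma 3.4 to $A/\sqrt m$. Each coefficient row $(c_{\ell i})_i$ equals $\sigma_\ell(g_\ell+v_\ell)$ with $g_\ell\in\mathcal G$, $v_\ell\in\mathcal V$, $\sigma_\ell\ge0$ and $\sum_\ell\sigma_\ell\le\Lambda n$. One of the fixed matrices $B$ satisfies $g_\ell^TB=0$ for all $\ell$. For this matrix,
$$AB\in\mathcal Z_B:=\sqrt m\,\Lambda n\cdot\operatorname{conv}\{\chi v^TB:\ \|\chi\|\le1,\ v\in\mathcal V\}.\tag{3.4}$$

We estimate the probability of (3.4) for a fixed $B$. The matrix $G=AB$ is an $m\times d$ Gaussian matrix. Chevet's inequality [11, Chapter 3] states that, for a bounded set $\mathcal T\subset R^d$ and a standard normal vector $\xi\in R^d$,
$$E\sup_{t\in\mathcal T}\|Gt\|\le\sqrt m\,\sup_{t\in\mathcal T}\|t\|+E\sup_{t\in\mathcal T}|t^T\xi| .$$
Vectors in $\mathcal V$ satisfy $\|v\|\le s^{-1/2}$ and $\|v\|_1\le1$. Taking $\mathcal T=B^T\mathcal V$, we obtain for large $C_0$
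$$E\sup_{Z\in\mathcal Z_B}\langle G,Z\rangle\le\sqrt m\,\Lambda n\Big(\sqrt{m/s}+\sqrt{2\log(2n)}\Big)\le\frac{\kappa mn}4\le\frac D4 .$$

Define $\psi(G)=\sup\{\langle G,Z\rangle:Z\in\mathcal Z_B,\ \|Z\|_F^2\le2D\}$. This function is $\sqrt{2D}$-Lipschitz and has mean at most $D/4$. If $G\in\mathcal Z_B$ and $D/2\le\|G\|_F^2\le2D$, then $\psi(G)\ge D/2$. Gaussian concentration and the chi-square tail bounds now give $P(G\in\mathcal Z_B)\le3e^{-D/64}$.

Finally, $sn\log(n+1)\le CnL^3/\kappa^2=C\kappa mn/C_0^3\le D/128$ for large $C_0$. By the union bound, the total failure probability is at most $3e^{-D/128}+ne^{-m/2}\le n^{-2}$. □

Combining these results locates the threshold.

**Theorem 3.6.** *Let $A$ be an $m\times n$ Gaussian matrix, with $m=m(n)$ and $n\to\infty$. With probability at least $1-2n^{-2}$,*
$$r(A)=\begin{cases}(1+o(1))\,n&\text{if } m/\log^3n\to\infty\ \text{ and }\ m=o(\sqrt n/\log^2n),\\[2pt] 2n&\text{if } m\ge C\sqrt n\log n.\end{cases}$$

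*Proof.* The first case follows from Theorem 2.6 and Lemma 3.5. For the second, we use the standard recovery theorem [6, Chapter 9]. It states that if $m\ge C(s\log(en/s)+\log(2/\varepsilon))$, then with probability at least $1-\varepsilon$ every $s$-sparse vector is the unique solution of its problem (1.1). Take $s=\lceil2\sqrt n\rceil$ and $\varepsilon=n^{-2}$, and apply Theorem 3.3. □

## 4 Concluding Remark

For a Gaussian matrix with $m=\lceil n^\alpha\rceil$ rows, the splitting $x=u-v$ is, with high probability, exactly optimal when $1/2<\alpha<1$. When $0<\alpha<1/2$, it uses asymptotically twice as many sign constraints as necessary. At the sampling ratio $m=n/4$ tested in [17], the doubling therefore cannot be avoided for large $n$.

Theorem 2.6 and the recovery theorem also give, for any $s=o(\sqrt n/\log^3n)$, matrices that recover all $s$-sparse vectors and have $r(A)\le(1+o(1))n$. Thus the condition $s\ge2\sqrt n$ in Theorem 3.3 is sharp up to logarithmic factors.

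The saving is asymptotic and our constants are large, so we make no claim about practical running times. We have not determined $r(A)$ inside the logarithmic window around $\sqrt n$, nor for partial Fourier and Walsh–Hadamard matrices below that window.
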